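# Diffusion models without critical slowing down: the planar Ising model at fixed block-spin accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A suitable architecture can remove the critical slowing down from the training of a diffusion model when the target is a Gaussian field. Here we prove that it can do so for an interacting system, the critical square-lattice Ising model. For every fixed accuracy, we construct a multiscale model that is trained once, by a fixed number of gradient steps on a fixed number of configurations of a fixed size. With high probability, the trained model then generates an $L\times L$ region of the infinite system, for every power of two $L$, in $O(\log L)$ denoising steps and $O(L^2)$ operations. The block spins of the output match those of an exact sample, to the prescribed relative mean-square accuracy, at all scales from the lattice spacing to $L$. The model integrates the usual backward stochastic equation, but records each wavelength at the noise level that resolves it. The proof rests on a stability theorem: a relative denoiser error $\delta$ at every noise level moves the backward trajectory by a relative amount $O(\delta^{1/15})$, uniformly in $L$. The results extend to three dimensions under standard but unproved scaling hypotheses. The dependence of the costs on the accuracy is not estimated.

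## I. Introduction

Sampling is hardest where a system is most interesting. At a continuous phase transition, fluctuations occur on every length scale, and local Monte Carlo updates relax the largest of them slowly. For the planar Ising model, the relaxation time grows at least as $L^{7/4}$ with the linear size $L$ [1]. Cluster algorithms help [2], but must be designed for the model at hand.

Diffusion models [3] offer a more generic route. Numerical studies have applied them to near-critical $\varphi^4$ theory, including on lattices larger than those used for training [4], and to the critical Ising model [5]. They belong to a longer effort to generate critical configurations from coarse to fine scales by inverting the renormalization group [6,7].

Theory has lagged behind. Del Bono, Biroli, Charbonneau and Gabrié [8] solved the training dynamics for the $O(n)$ model in its Gaussian limit, $n\to\infty$. They found that a second linear layer reduces the training time from $L^2$ to $\log L$, and that a score truncated to a fixed range misses the critical behavior. They left open the case of finite $n$, as well as the problem of obtaining training data. The size-independent step count proved for wavelet diffusion models also concerns Gaussian fields [9]. For interacting systems, local denoisers exist at weak noise [10], but their range grows near criticality as the noise increases [11]. General convergence theorems need the score error to be small after summation over all sites [12], and efficient network approximations are known when a message-passing algorithm computes the denoiser [13]. None of these results controls training and generation at a non-Gaussian critical point in finite dimension.

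In this work, we obtain such control for $n=1$, the Ising model. At the critical point in $d=2$, and at any fixed accuracy, our findings are as follows.

- **Training does not slow down.** The network size, the number of gradient steps and the number of samples are independent of $L$.
- **Large training lattices are unnecessary.** Networks trained on a box of fixed size can be reused at all larger scales.
- **Generation does not slow down.** It takes $O(\log L)$ steps and $O(L^2)$ operations, and reproduces the block spins at every scale.
- **Denoiser errors do not accumulate across scales.** The backward dynamics is Hölder stable, with constants independent of $L$.

To our knowledge, this is the first guarantee of this kind for an interacting critical lattice model. It has three restrictions. Accuracy is measured on block spins, not in total variation. The constants come partly from compactness and may be enormous. Finally, the output is assembled from several times of the backward trajectory instead of the last one alone.

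We use several ideas from elsewhere. The backward dynamics is Eldan's stochastic localization [14], which has been used to construct and to sample spin measures [15]. Our main external input is the correlation inequality of Ding, Song and Sun [16], which Bauerschmidt and Dagallier used along a related flow [17]. Enclosing a dynamics between two extremal copies is classical [18]. The second-moment computation in App. A is related to the chaos expansion of the random-field Ising model [19].

The paper is organized as follows. Section II defines the problem and states the main theorem. Section III proves the stability of the backward dynamics. Section IV describes the network and its training, and Sec. V bounds the generation error. Section VI concludes.

## II. Background

### A. Ising model and critical scaling

We consider the nearest-neighbor Ising ferromagnet on $\mathbb Z^d$, $d\ge2$, in zero field. For lattice vectors, $|x|$ is the supremum norm and $Q_R(x)=\{y:|y-x|\le R\}$. Euclidean and Frobenius norms are written $\|\cdot\|$. Let $\pi_R$ be the mean of $\sigma_0$ in $Q_R(0)$ with plus boundary conditions. We assume throughout:

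**(H1)** There are $C_0$ and $0<\alpha<d/4$ such that $\pi_R\le C_0(1+R)^{-\alpha}$ for all $R\ge0$.

The infinite-volume Gibbs state $\mu$ is then unique, translation invariant and symmetric under spin flip. It is our target, and $\langle\cdot\rangle$ denotes its expectation. The block spins of side $b$ are
$$S^{(b)}_z=b^{\alpha-d}\sum_{x\in bz+\{0,\dots,b-1\}^d}\sigma_x .$$
To reuse a network across scales, we also need:

**(H2)** The finite-dimensional distributions of $S^{(b)}$ converge as $b\to\infty$ along powers of two.

Both hypotheses are theorems at the critical point of the square lattice, with $\alpha=1/8$. There, $\pi_R\asymp R^{-1/8}$ and $\langle\sigma_0\sigma_x\rangle\asymp|x|^{-1/4}$ [20]. The field $b^{-15/8}\sum_x\sigma_x\delta_{x/b}$ converges in law to a non-Gaussian random distribution [21, Thm. 1.2]. By Eq. (1) below, its variance against a function $u$ of fixed bounded support is at most a constant times $b^{-2}\sum_xu(x/b)^2$. Convergence therefore extends from smooth test functions to indicators of squares, which is (H2).

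In $d=3$, both hypotheses are expected with $\alpha\approx0.518$. Polynomial decay of $\pi_R$ has recently been reported [22], but we know of no proof of the sharp exponent or of (H2).

Constants $C,c$ depend only on $d,\alpha,C_0$. Set $p=d-2\alpha$ and $G(x)=\langle\sigma_0\sigma_x\rangle$. We use the Griffiths and FKG inequalities freely [23]. Placing plus boundary conditions on boxes of radius $|x|/4$ around $0$ and $x$ gives, for $R\ge1$,
$$G(x)\le C(1+|x|)^{-2\alpha},\qquad \chi_R:=\sum_{|x|\le R}G(x)\le CR^{p},\qquad\sum_{|x|\le R}G(x)^2\le CR^{d-4\alpha}.\tag{1}$$

Two further classical facts are needed.

- Newman's inequality [24]: in a zero-field ferromagnet, $\langle\sigma_{x_1}\cdots\sigma_{x_{2j}}\rangle$ is at most the corresponding moment of the centered Gaussian field with the same two-point function. It also holds with plus boundary conditions, by merging the boundary into one spin. In particular, $\langle (S_z^{(b)})^4\rangle\le C$.
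- The Messager–Miracle-Solé inequality [25]: $G(x)$ is nonincreasing in each $|x_i|$.

### B. Diffusion models

On a finite set $V$, the forward process is $\varphi_t=e^{-t}\sigma+\sqrt{1-e^{-2t}}\,\xi$, with $\xi$ standard Gaussian. We use the variables
$$\lambda=\frac{e^{-2t}}{1-e^{-2t}},\qquad Y=\lambda e^t\varphi_t=\lambda\sigma+\sqrt\lambda\,\xi .$$
Given $Y$, the spins form an Ising model in the external field $Y$. The exact denoiser is its magnetization,
$$m^V(h)=\nabla_h\log\big\langle e^{\sum_{x\in V}h_x\sigma_x}\big\rangle ,$$
and the score is $[e^{-t}m^V(Y)-\varphi_t]/(1-e^{-2t})$. The backward stochastic equation becomes
$$dY=m^V(Y)\,d\lambda+dB,\qquad Y(0)=0,\tag{2}$$
where the $B_x$ are independent Brownian motions. The limit $\sigma=\lim_{\lambda\to\infty}Y(\lambda)/\lambda$ is an exact sample of $\mu$ on $V$, and $Y(\lambda)-\lambda\sigma$ is a Brownian motion independent of $\sigma$ [14].

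To each noise level we attach a length and an amplitude,
$$\ell=\lambda^{-1/p},\qquad a=\ell^{-\alpha},\qquad\text{so that}\quad\lambda a^2\ell^d=1,\quad\lambda\ell^{d-4\alpha}=a^2.\tag{3}$$
The length $\ell$ plays the role of the range $M_t^{-1}$ of the Gaussian score in Ref. [8]. The amplitude $a$ is the scale on which denoiser errors will be measured. It increases with $\lambda$.

### C. Errors in diffusion models

Let $\Lambda=\{0,\dots,L-1\}^d$, with $L$ a power of two. Let $\Pi_r$ replace a field by its averages over dyadic blocks of side $r$. For a random field $u$, write
$$\|u\|_j=\Big(\mathbb E\,L^{-d}\sum_{x\in\Lambda}|u_x|^j\Big)^{1/j}.$$
We call a generated real-valued field $\hat\varphi$ **$\varepsilon$-accurate** if there is a single coupling with $\sigma\sim\mu$ such that
$$\|\Pi_r(\hat\varphi-\sigma)\|_2\le\varepsilon\,r^{-\alpha}\qquad\text{for all }r=1,2,4,\dots,L.\tag{4}$$

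At the planar critical point, $\|\Pi_r\sigma\|_2\asymp r^{-\alpha}$, so Eq. (4) bounds a relative error at every scale. It controls individual spins at $r=1$, the distribution of the magnetization at $r=L$, and the whole block-spin field at each scale in between. If (H1) is used with a nonsharp exponent, the bound is no longer relative.

The criterion detects the critical slowing down. Suppose that in $d=2$ the field $\hat\varphi$ satisfies Eq. (4) with small $\varepsilon$ and has range of dependence $R\le L$. Accuracy at scale $R$ gives $\operatorname{Var}(\Pi_L\hat\varphi)\le C(R/L)^2R^{-1/4}$. Accuracy at scale $L$ gives $\operatorname{Var}(\Pi_L\hat\varphi)\ge cL^{-1/4}$. Hence $R\ge cL$. A scheme that starts from independent site variables and applies parallel updates of bounded range therefore needs order $L$ sweeps. Gaussian generators also fail for small $\varepsilon$ and large $L$, because the scaling limit is not Gaussian.

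We can now state the main result. An arithmetic operation, an evaluation of $\tanh$ and a Gaussian draw each count as one operation.

**Theorem 1.** *Assume (H1) and fix $\varepsilon\in(0,1)$. In the model of Sec. IV, the size of each network, the number $T$ of gradient steps and the number $M$ of independent training configurations can be chosen independently of $L$ so that the following holds. Generation takes at most $C_\varepsilon\log(2L)$ denoising steps and $C_\varepsilon L^d$ operations, and:*

*(a) If (H2) also holds, a fixed finite set of networks suffices, trained on the restriction of $\mu$ to a box of fixed side $L_0$. With probability at least $1-\varepsilon$ over the training data, these networks give an $\varepsilon$-accurate output for every power of two $L$. This applies unconditionally to the critical square-lattice model.*

*(b) Under (H1) alone, train one network per denoising step on a box of side at most $C_\varepsilon L$. Then Eq. (4) holds, with the expectation also taken over the training data.*

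In case (a), the training data can instead be drawn from a sufficiently large fixed box with plus boundary conditions. Their law then changes arbitrarily little in total variation. The cost of producing the data is therefore also independent of $L$.

## III. Generation dynamics

### A. Properties of the exact denoiser

Let $m^\pm_{Q,x}(h)$ be the mean of $\sigma_x$ in a finite box $Q$, with field $h$ and $\pm$ boundary conditions. Ding, Song and Sun [16, Thm. 1.1 and Cor. 1.3] proved that, in any finite ferromagnet, both the influence of the boundary and the connected two-point function are largest in zero field. With the FKG and Griffiths inequalities, this gives for every $h$
$$0\le m^+_{Q_R(x),x}(h)-m^-_{Q_R(x),x}(h)\le2\pi_R,\qquad0\le\partial_ym^\pm_{Q,x}(h)\le G(x-y),\tag{5}$$
where $\partial_y=\partial/\partial h_y$.

As $Q$ grows, $m^+_Q$ decreases and $m^-_Q$ increases. They have a common limit $m(h)$, defined for every field on $\mathbb Z^d$, and
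$$m_Q^-(h)\le m(h)\le m_Q^+(h)\quad\text{on }Q.\tag{6}$$
On a finite set $W$, we have $m^W(h)=m(h\mathbf 1_W)$. This function is odd, obeys the derivative bound in Eq. (5), and satisfies
$$|m_x(h)-m_x^W(h)|\le2\pi_R\qquad\text{if }Q_R(x)\subset W.\tag{7}$$

We also need a standard identity. If $F$ is the logarithm of the Laplace transform of a measure on $\{\pm1\}^W$, then $\sum_y\partial_y^2F+\|\nabla F\|^2=|W|$. Differentiating shows that $n=\nabla F$ obeys $\frac12\sum_y\partial_y^2n_x=-\sum_yn_y\partial_yn_x$. For any process $dX=w\,d\lambda+dB$, Itô's formula therefore gives
$$dn_x(X)=\sum_{y\in W}\partial_yn_x(X)\,\big[dB_y+(w_y-n_y(X))\,d\lambda\big].\tag{8}$$
This applies to $n=m^W$ and to $n=m_Q^\pm$.

### B. Generation with an approximate denoiser

Consider a process on $\mathbb Z^d$ driven by the same noise as Eq. (2),
$$\hat Y(\lambda)=B(\lambda)+\int_0^\lambda v(u)\,du,\tag{9}$$
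where $v$ is progressively measurable and bounded on bounded time intervals. Define its denoiser error by
$$e_x=|v_x-m_x(\hat Y)|,\qquad E_x(\lambda)=\int_0^\lambda\mathbb E\,e_x(u)\,du,\qquad\mathcal E(\lambda)=\sup_{y\in\mathbb Z^d}L^{-d}\sum_{x\in\Lambda+y}E_x(\lambda).$$
The Lipschitz constant of the exact drift is of the order of the susceptibility. A direct Grönwall estimate thus loses a factor exponential in $\lambda L^p$. The next theorem avoids this loss.

**Theorem 2.** *Assume (H1). If $V$ contains all sites within distance $R$ of $\Lambda$, then*
$$\|\hat Y(\lambda)-Y(\lambda)\|_1\le2\lambda\pi_R+2(1+\lambda\chi_R)\,\mathcal E(\lambda).\tag{10}$$
*In particular, suppose that $\mathcal E(\lambda)\le\delta\lambda a$ with $0<\delta\le1$, and take $R=\ell\,\delta^{-1/(d-\alpha)}$. If $R\ge1$, then*
$$\|\hat Y(\lambda)-Y(\lambda)\|_1\le C\,\delta^{\alpha/(d-\alpha)}\,\lambda a.\tag{11}$$

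The condition on $\mathcal E$ holds if the mean denoiser error along the trajectory is at most $\delta a(u)$ at each $u\le\lambda$. In $d=2$, the exponent in Eq. (11) is $1/15$.

*Proof.* Fix $x\in\Lambda$ and set $Q=Q_R(x)$. On $Q$, solve
$$dY^\pm=\big[m_Q^\pm(Y^\pm)\pm e\big]\,d\lambda+dB,\qquad Y^\pm(0)=0.$$
The maps $m_Q^\pm$ are Lipschitz, so these equations have unique solutions.

The difference $w=\hat Y-Y^+$ is absolutely continuous. By Eqs. (6) and (5),
$$\dot w_y\le m^+_{Q,y}(\hat Y)-m^+_{Q,y}(Y^+)\le\sum_{z\in Q}G(y-z)\,(w_z)_+ .$$
Since $w(0)=0$, Grönwall's lemma gives $w_+=0$. The same argument applies to $Y$, because $m^V$ also obeys Eq. (6) on $Q\subset V$. The lower bounds are symmetric. Thus both $Y$ and $\hat Y$ lie between $Y^-$ and $Y^+$.

Now apply Eq. (8) to $m_Q^+(Y^+)$. The exact part of the drift cancels, leaving only $e$. For $u\le\lambda$,
$$\mathbb E\,m^+_{Q,x}(Y^+(u))\le\pi_R+\sum_{y\in Q}G(x-y)E_y(\lambda).$$
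Integrating the equation for $Y^+$ gives
$$\mathbb E\,Y_x^+(\lambda)\le\lambda\pi_R+E_x(\lambda)+\lambda\sum_{y\in Q}G(x-y)E_y(\lambda).$$
The same bound holds for $-\mathbb E\,Y_x^-(\lambda)$. Adding the two and averaging over $x$ proves Eq. (10). Equation (11) follows from $\pi_R\le Ca(R/\ell)^{-\alpha}$ and $\lambda\chi_R\le C(R/\ell)^p$. ∎

### C. Summary

At each noise level, the approximate trajectory is accurate on the length scale being resolved, however many scales came before. Later errors can nevertheless spoil scales that were already resolved. For example, adding a uniform bias $\delta a(\lambda)$ to Eq. (2) leaves, by Eq. (8), a mean magnetization of at least $c\delta$ at $\lambda=1$. This is far above $L^{-\alpha}$. We therefore record each scale shortly after it is resolved.

## IV. Multiscale neural network

### A. Architecture

The hyperparameters are powers of two $\kappa,\Gamma,K\ge2$, integers $\rho,P\ge1$ and $J\ge d$, and a number $A\ge1$. None depends on $L$. We write $C_*$ for constants that may depend on hyperparameters already chosen, but not on $L$ or on the denoising step.

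The noise levels are
$$\ell_k=\Gamma L\,2^{-k/J},\qquad\lambda_k=\ell_k^{-p},\qquad a_k=\ell_k^{-\alpha},\qquad 0\le k\le J\log_2(\kappa\Gamma L).$$
At step $k$, let $b=b_k$ be the smallest power of two that is at least $\max(1,\ell_k/K)$. We divide the lattice into dyadic *blocks* of side $b$ and dyadic *cells* of side $Kb$. The *window* $W$ of a cell is the cube of $(2\rho+1)^d$ cells centered on it.

The input for a cell consists of the normalized block sums in its window,
$$X_z=(\lambda_kb^d)^{-1/2}\sum_{x\in\text{block }z}\hat Y_x(\lambda_k).$$
Its dimension, $[(2\rho+1)K]^d$, is fixed. Under the forward process, this input has the law
$$X=\theta S+\xi,\qquad\theta=(b/\ell_k)^{p/2},\tag{12}$$
where $S$ is the restriction of $S^{(b)}$ to the window. Because $\ell_k/b$ is an integer power of $2^{1/J}$ in $[1/\kappa,K]$, the parameter $\theta$ lies in a finite set $\Theta$ that is independent of $L$.

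The network has one hidden layer and one output per block of the cell:
$$f(X)=U\psi(X),\qquad\psi(X)=P^{-1/2}\big(\tanh(w_i\cdot X+c_i)\big)_{i\le P}.$$
Here $(w_i,c_i)_{i\ge1}$ is a fixed enumeration of the rational weights, and only $U$ is trained. The same network is applied to every cell. Its target is $S^\circ$, the restriction of $S$ to the central cell, and its loss is
$$\mathcal L(U)=\tfrac12\,\mathbb E\,\|U\psi(X)-S^\circ\|^2.\tag{13}$$
Up to additive and multiplicative constants, this is the usual denoising score-matching loss for the denoiser equal to $b^{-\alpha}f_z$ on block $z$.

### B. Generation and its cost

In Eq. (9), set $v=0$ before $\lambda_0$. On $[\lambda_k,\lambda_{k+1})$ and for $x$ in block $z$, let $v_x$ be $b^{-\alpha}f_z(X)$, clipped to $[-Aa_k,Aa_k]$. This is an Euler scheme for Eq. (2), and it satisfies
$$|v_x(u)|\le A\,a(u).\tag{14}$$

Scale $r$ is recorded at the level $\lambda^{(r)}=(r/\kappa)^{-p}$, which belongs to the grid. With $y^{(r)}=\hat Y(\lambda^{(r)})/\lambda^{(r)}$, the output on $\Lambda$ is
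$$\hat\varphi=\Pi_Ly^{(L)}+\sum_{r=1,2,4,\dots,L/2}(\Pi_r-\Pi_{2r})\,y^{(r)}.\tag{15}$$

Only the sums of $\hat Y$ over the current blocks need to be stored. All earlier drifts are constant on these blocks and depend only on block sums. When $b$ is halved, the finer sums are therefore obtained by drawing independent Gaussian details.

The steps from $k$ onward read a total distance of at most $C_*\sum_{j\ge k}b_j\le C_*b_k$. Step $k$ thus needs to be carried out on only $(L/b_k+C_*)^d$ blocks. Each value of $b$ occurs at most $C_*$ times, so the total number of operations is at most $C_*L^d$. Equation (15) is evaluated from coarse to fine within the same cost.

### C. Gradient-descent dynamics

For a pair $(b,\theta)$, we replace the expectation in Eq. (13) by an average over $M$ independent pairs $(S,\xi)$. We then run $T$ steps of gradient descent from $U=0$ with learning rate one.

In case (b) of Theorem 1, each step uses the network for its own pair $(b_k,\theta)$. In case (a), it uses the network for $(\min(b_k,b_*),\theta)$, where $b_*$ is fixed. Training then needs only a box of side $L_0=(2\rho+1)Kb_*$.

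Let $f^*(X)=\mathbb E[S^\circ|X]$ be the optimal denoiser for Eq. (12) at the actual block size $b_k$. The excess risk of the network $f$ used at step $k$ is $\mathcal R_k=\mathbb E_X\|f(X)-f^*(X)\|^2$.

**Proposition 3.** *Fix $\kappa,\rho,K,J$ and $\zeta>0$. There are $P,T,M$, independent of $L$, such that in case (b) $\mathbb E\sqrt{\mathcal R_k}\le3\sqrt\zeta$ for every $k$. Under (H2), there are $P,T,b_*,M$ such that in case (a), with probability at least $1-\varepsilon$, one has $\sqrt{\mathcal R_k}\le3\sqrt\zeta$ for all $k$ and all $L$.*

*Proof.* By Newman's inequality, the laws $\nu_b$ of $S$ lie in the weakly compact set $\mathcal K=\{\nu:\mathbb E_\nu\|S\|^4\le C_*\}$. For $\nu\in\mathcal K$ and fixed $\theta$, the excess risk is
$$\mathcal R_\nu(U)=\mathbb E\|U\psi(X)\|^2-2\,\mathbb E[U\psi(X)\cdot S^\circ]+\mathbb E\big\|\mathbb E[S^\circ|X]\big\|^2.$$

*Continuity.* The first two terms are jointly continuous in $(U,\nu)$ by uniform integrability. For the third (compare [26]), let $g$ be the standard Gaussian density. That term is the integral over $X$ of
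$$\frac{\|\int s^\circ g(X-\theta s)\,d\nu\|^2}{\int g(X-\theta s)\,d\nu}\le\int\|s^\circ\|^2g(X-\theta s)\,d\nu .$$
Both sides are continuous in $\nu$ at each $X$. The integral of the right side is $\mathbb E_\nu\|S^\circ\|^2$, which is also continuous on $\mathcal K$. Generalized dominated convergence shows that $\mathcal R_\nu(U)$ is jointly continuous.

*Width.* The functions $\tanh(w\cdot X+c)$ span a dense subspace of $L^2$ for every finite measure [27]. Rational weights suffice by dominated convergence. Each $\nu$ therefore admits a finite network with excess risk below $\zeta$, and that network works in a neighborhood of $\nu$. A finite subcover gives $P$ and $R_0$ such that each $\nu\in\mathcal K$ and $\theta\in\Theta$ admits $U_*$ with $\|U_*\|\le R_0$ and $\mathcal R_\nu(U_*)\le\zeta$.

*Training time.* Since $\|\psi\|\le1$, the loss is convex with 1-Lipschitz gradient. Gradient descent on the population loss decreases it and satisfies
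$$\mathcal L(U_{j+1})-\mathcal L(U_*)\le\tfrac12\|U_j-U_*\|^2-\tfrac12\|U_{j+1}-U_*\|^2.$$
Summing gives $\mathcal R_\nu(U_T)\le\zeta+R_0^2/T\le2\zeta$ for a fixed $T$.

*Finite data.* The population iteration is $U\mapsto U(I-\Sigma)+N$, with $\Sigma=\mathbb E\psi\psi^{\mathsf T}$ and $N=\mathbb ES^\circ\psi^{\mathsf T}$. Hence $\|U_j\|\le C_*j$. Denoting empirical quantities by hats,
$$\hat U_{j+1}-U_{j+1}=(\hat U_j-U_j)(I-\hat\Sigma)-U_j(\hat\Sigma-\Sigma)+\hat N-N.$$
The matrix $I-\hat\Sigma$ is a contraction, and $\hat\Sigma-\Sigma$ and $\hat N-N$ have mean squares at most $C_*/M$. Therefore $\mathbb E\|\hat U_T-U_T\|^2\le C_*T^4/M$. For every $\nu'\in\mathcal K$,
$$\sqrt{\mathcal R_{\nu'}(\hat U_T)}\le\sqrt{\mathcal R_{\nu'}(U_T)}+\|\hat U_T-U_T\|.\tag{16}$$
Taking $M$ large proves the first claim.

*Transfer across scales.* Under (H2), $\nu_b$ converges in $\mathcal K$. By uniform continuity, there is $b_*$ such that $|\mathcal R_{\nu_b}(U)-\mathcal R_{\nu_{b_*}}(U)|\le\zeta$ for all $b\ge b_*$, $\theta\in\Theta$ and $\|U\|\le C_*T$. Only finitely many networks are trained. For large $M$, all of them satisfy $\|\hat U_T-U_T\|\le\sqrt\zeta$ with probability at least $1-\varepsilon$. Equation (16) then gives $\sqrt{\mathcal R_k}\le\sqrt{3\zeta}+\sqrt\zeta\le3\sqrt\zeta$. ∎

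## V. Generation error

### A. Denoiser error along the generated trajectory

Training controls an error under the forward process, relative to the best function of the block sums. Theorem 2 needs the error under the generated process, relative to the exact denoiser. Three lemmas, proved in App. A, connect the two. In the first two, $\hat Y$ is any process obeying Eqs. (9) and (14). We write $\gamma$ for the law of $B(\lambda)$ on a finite set $W$.

**Lemma 4 (size of the denoiser).** *If $A\ge C$, then $\mathbb E\big(|m_x(\hat Y(\lambda))|-Aa/2\big)_+\le Ca\,e^{-cA^2}$. In particular, $\mathbb E|m_x(B(\lambda))|\le Ca$.*

**Lemma 5 (local change of measure).** *For any function $F$ of the field on $W$,*
$$\mathbb E|F(\hat Y(\lambda))|\le\exp\!\big(\tfrac12A^2|W|\ell^{-d}\big)\,(\mathbb E_\gamma F^2)^{1/2}.$$

For the third lemma, let $W$ be a cube tiled by blocks of side $b$. With all fields restricted to $W$, define
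$$Z(y)=\big\langle e^{\sigma\cdot y-\lambda\|\sigma\|^2/2}\big\rangle,\qquad\bar Z(y)=\big\langle e^{\Pi_b\sigma\cdot y-\lambda\|\Pi_b\sigma\|^2/2}\big\rangle,\qquad\bar m=\nabla\log\bar Z.$$
Then $m^W=\nabla\log Z$. For a window, the exponent in $\bar Z$ is $\theta S\cdot X-\theta^2\|S\|^2/2$. Bayes' rule thus gives $\bar m_x=b^{-\alpha}f_z^*(X)$ on the central cell.

**Lemma 6 (coarse graining).** *For every $s\ge1$ and $\zeta>0$ there is $K_0$ with the following property. If $W$ has side at most $s\ell$ and $1\le b\le\ell/K_0$, then*
$$\gamma\big(\sqrt\lambda\,\|m^W-\bar m\|>\zeta\big)\le\zeta.$$

**Proposition 7.** *Fix $\kappa,\Gamma$ and $0<\delta\le1/2$. There are $A\le C\sqrt{\log(1/\delta)}$ and $\rho,K,J$ such that, for any fixed networks, any $\lambda\in[\lambda_k,\lambda_{k+1})$ and any translate $\Lambda'$ of $\Lambda$,*
$$L^{-d}\sum_{x\in\Lambda'}\mathbb E\,e_x(\lambda)\le\big(4\delta+C_*\sqrt{\mathcal R_k}\big)\,a_k.$$
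*Here $C_*$ does not depend on the networks or on their width.*

*Proof.* Write $\ell=\ell_k$, $a=a_k$, $h=\hat Y(\lambda)$ and $h'=\hat Y(\lambda_k)$. Let $W$ be the window of the cell containing $x$. Since clipping is 1-Lipschitz,
$$\begin{aligned}e_x\le{}&(|m_x(h)|-Aa)_++|m_x(h)-m_x^W(h)|+\min\{2Aa,\,|m_x^W(h')-\bar m_x(h')|\}\\&+|m_x^W(h)-m_x^W(h')|+b^{-\alpha}|f_z(X)-f_z^*(X)|.\end{aligned}$$
We treat the five terms in order, choosing $A,\rho,K,J$ in turn.

*Clipping.* Because $J\ge d$, we have $\lambda\le2\lambda_k$ and $a(\lambda)\le2a$. By Lemma 4, the first term has mean at most $\delta a$ for $A=C\sqrt{\log(1/\delta)}$.

*Finite window.* The window contains $Q_{\rho\ell}(x)$. By Eq. (7), the second term is at most $C\rho^{-\alpha}a$. This is at most $\delta a$ for large $\rho$.

*Coarse graining.* The third term vanishes if $b=1$. Otherwise $b<2\ell/K$, the cell has side between $\ell$ and $2\ell$, and $W$ has side at most $6\rho\ell$. Set $H=\exp[A^2(6\rho)^d/2]$, which does not depend on $K$.

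Given $\zeta'>0$, take $K$ large enough for Lemma 6 to apply with $s=6\rho$ and tolerance $\zeta'$. By Lemma 5, the event $\sqrt{\lambda_k}\|m^W(h')-\bar m(h')\|>\zeta'$ has probability at most $H\sqrt{\zeta'}$. Outside this event, we use Cauchy–Schwarz and $\lambda_k^{-1/2}=a\ell^{d/2}$. The expected sum of the third term over a cell is then at most
$$(2\ell)^d\,a\,\big(\zeta'+2AH\sqrt{\zeta'}\big).$$
Since $\ell\le\Gamma L$, at most $(3\Gamma L/\ell)^d$ cells meet $\Lambda'$. The average over $\Lambda'$ is therefore at most $\delta a$ if $\zeta'$ is small enough.

*Time step.* In all cases, $W$ has side at most $3\rho K\kappa\,\ell$. For $y\in W$, Eqs. (1) and (3) give
$$\sum_{y'\in W}G(y-y')\le C_*/\lambda_k,\qquad\sum_{y'\in W}G(y-y')^2\le C_*a^2/\lambda_k.$$
Since $m^W$ is odd, the Gaussian Poincaré inequality gives $\mathbb E|m_y^W(B(u))|\le C_*a$ for $u\le2\lambda_k$. By Eqs. (5) and (14), the same bound holds with $\hat Y$ in place of $B$.

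Now integrate Eq. (8) over $[\lambda_k,\lambda]$, an interval of length at most $C\lambda_k/J$. The martingale contributes at most $C_*aJ^{-1/2}$ in mean, and the drift at most $C_*a/J$. These constants do not depend on $J$, so the fourth term has mean at most $\delta a$ for large $J$.

*Training.* Under $\gamma$, the input $X$ is standard Gaussian. Relative to that law, Eq. (12) has density
$$\mathbb E_S\,e^{\theta S\cdot X-\theta^2\|S\|^2/2}\ge e^{-\theta^2\mathbb E\|S\|^2/2}\ge1/C_*,$$
by Jensen's inequality and $\mathbb ES=0$. Thus $\mathbb E_\gamma\|f-f^*\|^2\le C_*\mathcal R_k$. Lemma 5 and $b^{-\alpha}\le K^\alpha a$ bound the mean of the last term by $C_*a\sqrt{\mathcal R_k}$. ∎

### B. Proof of Theorem 1

Take $\Gamma\ge\kappa$ and set $\delta=\Gamma^{-(d-\alpha)}$. Choose $A,\rho,K,J$ by Proposition 7. Then apply Proposition 3 with $\zeta$ so small that $3C_*\sqrt\zeta\le\delta$, where $C_*$ is the constant of Proposition 7. In case (a), we condition on successful training. In case (b), expectations include the training data, which are independent of $B$.

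Let $V$ contain all sites within distance $\Gamma L$ of $\Lambda$. Couple $\hat Y$ to the exact process $Y$, and hence to $\sigma$, by using the same noise.

Fix $r$, and let $\lambda=\lambda^{(r)}$, so that $\ell=r/\kappa$ and $a=\kappa^\alpha r^{-\alpha}$. Lemma 4 controls the error before $\lambda_0$, and Proposition 7 controls it afterward. Since $\lambda a=\ell^{-(d-\alpha)}$ and $\ell\le L$,
$$\mathcal E(\lambda)\le C\lambda_0a_0+5\delta\lambda a\le C\delta\lambda a.$$
Apply Eq. (10) with $R=\Gamma\ell\ge1$. Block averaging contracts $\|\cdot\|_1$, so $w=\Pi_r(\hat Y(\lambda)-Y(\lambda))/\lambda$ satisfies
$$\|w\|_1\le C(\Gamma^{-\alpha}+\Gamma^p\delta)\,a\le C\,\Gamma^{-\alpha}a.$$

To pass to second moments, write
$$w=\Pi_r\frac{\hat Y-B}{\lambda}+\Pi_r\frac B\lambda-\Pi_r\Big(\frac Y\lambda-\sigma\Big)-\Pi_r\sigma .$$
The first term is bounded by $Aa$. The next two are centered Gaussian with variance $(\lambda r^d)^{-1}=\kappa^{-p}r^{-2\alpha}$ at each site. The last satisfies $\|\Pi_r\sigma\|_4\le Cr^{-\alpha}$. Hence $\|w\|_4\le CAa$, and Hölder's inequality gives
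$$\|w\|_2\le\|w\|_1^{1/3}\|w\|_4^{2/3}\le C\,\Gamma^{-\alpha/3}(\log\Gamma)^{1/3}a.$$
The error $D_r=\Pi_r(y^{(r)}-\sigma)=w+\Pi_r(Y/\lambda-\sigma)$ therefore obeys
$$\|D_r\|_2\le C\big[\kappa^{-p/2}+\kappa^\alpha\,\Gamma^{-\alpha/3}(\log\Gamma)^{1/3}\big]\,r^{-\alpha}.$$
The bracket can be made arbitrarily small by choosing first $\kappa$ and then $\Gamma$.

Finally, Eq. (15) gives
$$\Pi_r(\hat\varphi-\sigma)=D_L+\sum_{r'=r,2r,\dots,L/2}(I-\Pi_{2r'})D_{r'}.$$
Each $I-\Pi_{2r'}$ is an orthogonal projection, and the sum of $(r')^{-\alpha}$ over dyadic $r'\ge r$ is at most $Cr^{-\alpha}$. This proves Eq. (4) for all $r$ in the same coupling. The costs were established in Sec. IV B. ∎

## VI. Conclusions

At fixed block-spin accuracy, a diffusion model can learn and generate the critical planar Ising model without critical slowing down. Three properties make this possible. The denoiser at each noise level depends, up to a small error, on a bounded number of block sums. The backward dynamics tolerates a small relative error at every level. The existence of a scaling limit then allows the same networks to serve at all large scales.

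The analysis also bears on the observation in Ref. [8] that the usual score error is a poor diagnostic at criticality. At strong noise, the score is dominated by its trivial linear part. Theorem 2 identifies a sufficient replacement for the Ising model: the error of the denoiser along the generated trajectory, measured in units of $a(\lambda)$.

Several questions remain. Our proof gives no useful bound on the network size or on $L_0$ as $\varepsilon\to0$, although the stability estimate itself is polynomial. We have treated the stochastic backward equation, and not the deterministic one. A relative guarantee in $d=3$ still depends on unproved scaling hypotheses. Most importantly, Theorem 2 uses ferromagnetic monotonicity, so models with $n\ge2$ or with frustration will need another source of stability.

## Appendix A: Details on the estimates

### 1. Size of the denoiser (Lemma 4)

Let $R=\eta\ell$, where $\eta\le1$ is a small constant fixed below. If $R<1$, then $a>\eta^\alpha$. The claim is then trivial for $A\ge2\eta^{-\alpha}$, because $|m_x|\le1$.

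Otherwise, set $W=Q_R(x)$. Since $|\hat Y_y-B_y|\le A\lambda a$, Eqs. (5) and (7) give
$$|m_x(\hat Y)-m_x^W(B)|\le2\pi_R+\chi_RA\lambda a\le C(\eta^{-\alpha}+A\eta^p)\,a.$$
This is at most $Aa/4$ for small $\eta$ and $A\ge C$.

The variable $m_x^W(B(\lambda))$ is centered. As a function of $B(\lambda)/\sqrt\lambda$, its squared Lipschitz constant is at most $\lambda\sum_{|y|\le R}G(y)^2\le Ca^2$. Gaussian concentration gives $\mathbb E(|m_x^W(B)|-Aa/4)_+\le Cae^{-cA^2}$, which proves the first claim. The second is the case $v=0$, $A=C$. ∎

### 2. Local change of measure (Lemma 5)

Let $v_W$ be the restriction of $v$ to $W$, and set
$$\mathcal M=\exp\Big(-\int_0^\lambda v_W\cdot dB-\frac12\int_0^\lambda\|v_W\|^2du\Big).$$
By Girsanov's theorem, $\hat Y$ is a Brownian motion on $W$ under the measure with density $\mathcal M$. Cauchy–Schwarz gives
$$(\mathbb E|F|)^2\le\mathbb E[\mathcal MF^2]\;\mathbb E\mathcal M^{-1}=\mathbb E_\gamma F^2\;\mathbb E\mathcal M^{-1}.$$
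The variable $\mathcal M^{-1}$ is an exponential martingale multiplied by $\exp\int_0^\lambda\|v_W\|^2du$. By Eqs. (14) and (3), this integral is at most $A^2|W|\lambda a^2=A^2|W|\ell^{-d}$. ∎

### 3. Coarse graining (Lemma 6)

Write $\Pi=\Pi_b$, and let $C_s$ denote constants that also depend on $s$. For independent samples $\sigma,\sigma'$ of $\mu$ on $W$, define the overlaps $q=\sigma\cdot\sigma'$ and $\bar q=\sigma\cdot\Pi\sigma'$. Let $G_W$ be the matrix $(G(x-y))_{x,y\in W}$.

**Step 1: the overlap has bounded exponential moments.** We show that
$$\mathbb Ee^{4\lambda\bar q}\le\mathbb Ee^{4\lambda q}\le C_s.\tag{17}$$
We have $\bar Z=\mathbb E_\gamma[Z|\Pi y]$, $\mathbb E_\gamma Z^2=\mathbb Ee^{\lambda q}$ and $\mathbb E_\gamma\bar Z^2=\mathbb Ee^{\lambda\bar q}$. Jensen's inequality, applied with $4\lambda$ in place of $\lambda$, gives the first bound.

For the second, partition $W$ by a grid of cubes of side $\lfloor\eta\ell\rfloor$, with $\eta$ a small constant. This side is positive when $K_0$ is large. Color each cube by its index modulo 4 in each coordinate. By Hölder's inequality, it suffices to bound $\mathbb Ee^{uq'}$, where $u=4^{d+1}\lambda$ and $q'$ is the overlap on one color.

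Enlarge each cube of that color by its $3^d-1$ neighbors, and fix all spins outside the enlarged cubes to $+1$. The moments
$$\mathbb E(q')^j=\sum_{x_1,\dots,x_j}\langle\sigma_{x_1}\cdots\sigma_{x_j}\rangle^2$$
increase by the Griffiths inequalities, and the enlarged cubes become independent.

Let $q''$ be the overlap on one original cube, and $G^+$ its two-point matrix under these boundary conditions. The argument for Eq. (1) gives $G^+_{xy}\le C(1+|x-y|)^{-2\alpha}$. Hence $u\|G^+\|\le C\eta^p\le1/2$ for small $\eta$. By Newman's inequality, the even moments of $q''$ are at most those of $g\cdot g'$, where $g,g'$ are independent centered Gaussians with covariance $G^+$. Therefore
$$\mathbb Ee^{uq''}\le2\,\mathbb E\cosh(uq'')\le2\det\big(I-u^2(G^+)^2\big)^{-1/2}\le2\big(1-u^2\|G^+\|^2\big)^{-1/2}<3.$$
There are at most $C_s$ cubes, which proves Eq. (17).

**Step 2: short wavelengths contribute little to the overlap.** By independence and Jensen's inequality,
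$$\mathbb E(q-\bar q)^2=\|(I-\Pi)G_W(I-\Pi)\|^2\le\|(I-\Pi)G_W\|^2\le2^d|W|\max_{|y|\le b}\sum_{|x|\le s\ell}[G(x+y)-G(x)]^2.$$
By the Messager–Miracle-Solé inequality, the total variation of $G$ along a line in direction $i$ is at most twice its value at $x_i=0$. We sum over lines, using $2\alpha<d-1$, and write $y$ as at most $db$ unit steps. This gives
$$\sum_{|x|\le s\ell}|G(x+y)-G(x)|\le C_s\,b\,\ell^{p-1}.$$
Now split the sum of squares at $|x|=\tau\ell$, where $\tau\ell\ge2b$. The inner part is at most $C(\tau\ell)^{d-4\alpha}$. In the outer part, each difference is at most $C(\tau\ell)^{-2\alpha}$. It follows that
$$\lambda^2\,\mathbb E(q-\bar q)^2\le C_s\big(\tau^{d-4\alpha}+\tau^{-2\alpha}\,b/\ell\big).\tag{18}$$
Since $\alpha<d/4$, this can be made arbitrarily small by choosing first $\tau$ and then $K_0$.

**Step 3: the likelihoods and their gradients are close.** Set $\Phi(u)=(1+u)e^u$. Gaussian integration gives
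$$\mathbb E_\gamma\big[(Z-\bar Z)^2+\lambda\|\nabla Z-\nabla\bar Z\|^2\big]=\mathbb E\big[\Phi(\lambda q)-\Phi(\lambda\bar q)\big].$$
Because $|\Phi'(u)|\le2(1+e^{2u})$, Cauchy–Schwarz and Eq. (17) bound the right side by $C_s\lambda[\mathbb E(q-\bar q)^2]^{1/2}$. By Eq. (18), it tends to zero as $K_0\to\infty$, uniformly in $\ell$, $b$ and $W$.

**Step 4: the logarithmic gradients are close.** For $u\le\lambda$, the Gaussian Poincaré inequality and Eq. (5) give $\mathbb E\|m^W(B(u))\|^2\le u\|G_W\|^2$. Moreover, $\lambda^2\|G_W\|^2\le C_s$. Thus $\lambda\,\mathbb E_\gamma\|m^W\|^2\le C_s$. Itô's formula and the identity preceding Eq. (8) also give
$$\mathbb E_\gamma\log Z=-\frac12\int_0^\lambda\mathbb E\|m^W(B(u))\|^2du\ge-C_s.$$
Since $\mathbb E_\gamma(\log Z)_+\le\mathbb E_\gamma Z=1$, both $1/Z$ and $\sqrt\lambda\|m^W\|$ are uniformly bounded in probability. By Step 3, the same is true of $1/\bar Z$ as $K_0\to\infty$. Finally,
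$$m^W-\bar m=\frac{\nabla Z-\nabla\bar Z+m^W(\bar Z-Z)}{\bar Z}.$$
Step 3 shows that $\sqrt\lambda$ times this vector tends to zero in probability, uniformly in $\ell$, $b$ and $W$. ∎
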